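# Nearly Unbiased Matrix Completion with Long Steps: The Exact Convergence Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix γ-norm removes much of the bias of the nuclear norm in matrix completion. Liu, Zhou, Qian, Xu and Zhang proposed two algorithms for it, NCSI and NCADMM, and proved that the limit points of NCSI are critical for steps below 1. Later analyses of the two algorithms allow steps of at most 2. We place both in a family with one memory parameter and determine exactly the parameters for which this theorem holds. With regularization weight λ, the admissible step grows to order $\sqrt{\gamma/\lambda}$, which no linear rule for combining past residuals can improve by more than a factor $\sqrt3$. For NCADMM the theorem holds if and only if the penalty parameter is at least $1/\sqrt{\lambda\gamma}$, whereas earlier guarantees need it to exceed $1/\lambda$. The long steps reduce the factor $\gamma/\lambda$ in the convergence bound of NCSI to $\sqrt{\gamma/\lambda}$.

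## 1 Introduction

Predicting ratings and restoring damaged images both require estimating a low-rank matrix from some of its entries. The standard convex approach penalizes the nuclear norm [1], and can be carried out by the soft-impute algorithm [2].

This penalty shrinks large singular values as much as small ones. To reduce the resulting bias, Wang *et al.* [3] extended the MC+ penalty [4] to matrices under the name γ-norm. Liu *et al.* [5] applied it to matrix completion with a weight $\lambda<\gamma$. They gave a proximal gradient method, non-convex soft imputation (NCSI), and an alternating direction method, NCADMM. Their convergence theorem [5, Theorem 4] says that every limit point of NCSI is critical if the step satisfies $0<\alpha<1$. They did not analyze NCADMM.

Subsequent work added convergence of bounded sequences and rates of convergence, for steps of the same size [6–8]. Writing $\rho=\lambda/\gamma$, the step of NCSI can be raised to $\alpha<2/(1+\rho)$, a range that goes back to Bayram [9]. NCADMM with penalty parameter $\mu$ has step $\alpha=1/(\lambda\mu)$ and falls under the theory of non-convex splitting [10, 11]. The best condition there is $\alpha<1$, which Themelis and Patrinos [11] showed to be tight over arbitrary non-convex penalties. The primal-dual analysis of Shumaylov *et al.* [12] for weakly convex penalties also keeps the step below 1. Analyses that offset the penalty by a strongly convex loss [13, 14] do not apply when entries are missing.

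In this paper we add a memory parameter $\beta\in(0,1]$ to NCSI. The choice $\beta=1$ gives NCSI and the choice $\beta=1/\alpha$ gives NCADMM. Our main result (Theorems 2 and 4) is that all limit points are critical, for all data and starting points, **if and only if**

$$\alpha\rho\le\beta\qquad\text{and}\qquad \alpha\Big(\rho+\frac{3\beta}{2+\beta}\Big)<2. \tag{1}$$

The theorem of [5] is the segment $\beta=1$, $\alpha<1$ of this region. For $\beta=1$ we recover the known range, so the gain comes from $\beta<1$. To our knowledge, neither the region nor the threshold for NCADMM was known. Table 1 compares the conditions.

**Table 1.** Parameter ranges, evaluated at the values $\gamma=100$, $\lambda=0.001$ of the image experiments in [5].

| Result | Condition | Approximate bound |
|---|---|---|
| NCSI [5] | $\alpha<1$ | 1 |
| NCSI [9] | $\alpha<2/(1+\rho)$ | 2 |
| Theorem 2, best $\beta$ | $\alpha<2/\sqrt{\rho(3+\rho)}$ | 365 |
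| Necessary for any stable linear rule (Theorem 5) | $\alpha\le2/(\rho+\sqrt\rho)$ | 630 |
| NCADMM [11] | $\mu>1/\lambda$ | 1000 |
| NCADMM, exact (Corollary 1) | $\mu\ge1/\sqrt{\lambda\gamma}$ | 3.16 |

Section 2 fixes notation and Section 3 describes the algorithms. Section 4 proves convergence and bounds its speed. Section 5 proves sharpness on explicit instances, and Section 6 concludes.

## 2 Preliminaries

Let $M\in\mathbb R^{n\times m}$, $m\le n$, be observed on an arbitrary index set $\Omega$, and let $P_\Omega$ set the other entries to zero. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The objective is

$$J(X)=\tfrac12\|P_\Omega(X-M)\|^2+g(X),\qquad g(X)=\lambda\|X\|_\gamma=\lambda\sum_i p(\sigma_i(X)),$$

where $p(x)=x-x^2/(2\gamma)$ for $0\le x\le\gamma$ and $p(x)=\gamma/2$ for $x\ge\gamma$. As in [5], we assume $0<\rho=\lambda/\gamma<1$. The function $p(|x|)+x^2/(2\gamma)$ is even and convex, so $g+\frac\rho2\|\cdot\|^2$ is convex [15].

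**Definition 1 (Critical point).** *We write $G\in\partial g(X)$ if*

$$g(X+H)\ge g(X)+\langle G,H\rangle-\tfrac\rho2\|H\|^2\quad\text{for all }H. \tag{2}$$

*Put $\partial J(X)=P_\Omega(X-M)+\partial g(X)$. The matrix $X$ is critical if $0\in\partial J(X)$.*

This is the usual subdifferential of a weakly convex function, and it gives the same critical points as in [5]. Its graph is closed. Since $g$ is Lipschitz, all its subgradients satisfy $\|G\|\le\lambda\sqrt m$.

Throughout the paper $\alpha>0$ and $\alpha\rho<1$, so that the shrinkage operator $S=S_{\alpha\lambda,\gamma}$ is defined. By [5, Theorem 1], the minimizer $S(\Phi)$ of $\frac12\|X-\Phi\|^2+\alpha g(X)$ is obtained by applying

$$S(x)=\begin{cases}0,&0\le x\le\alpha\lambda,\\ (x-\alpha\lambda)/(1-\alpha\rho),&\alpha\lambda\le x\le\gamma,\\ x,&x\ge\gamma\end{cases}$$

to the singular values of $\Phi$. We extend the scalar function by $S(-x)=-S(x)$.

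We also use the Łojasiewicz inequality [16], which applies because $J$ is continuous and semi-algebraic. For each critical point $X^*$ there are $\theta\in[\frac12,1)$ and $C>0$ such that, near $X^*$,

$$|J(X)-J(X^*)|^\theta\le C\operatorname{dist}(0,\partial J(X)). \tag{3}$$

## 3 Methodology

### 3.1 Non-convex Soft Imputation with Memory

Let $E^k=P_\Omega(M-X^k)$. NCSI is the iteration $X^{k+1}=S(X^k+\alpha E^k)$. We correct $E^k$ by a discounted sum $Z^k$ of the past moves on the observed entries.

**Algorithm 1.** Choose $0<\beta\le1$, any $X^0$, and any $Z^0$ supported on $\Omega$. For $k\ge0$ set

$$\begin{aligned}R^k&=E^k+(1-\beta)Z^k,\\ X^{k+1}&=S(X^k+\alpha R^k),\\ (1+\beta)Z^{k+1}&=Z^k+P_\Omega(X^{k+1}-X^k).\end{aligned} \tag{4}$$

For $\beta=1$ this is NCSI. For every $\beta$, an iteration costs one shrinkage of the current iterate plus a sparse matrix.

For $k\ge1$ define

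$$D^k=X^k-X^{k-1},\qquad B^k=P_\Omega D^k,\qquad U^k=B^k+(1-\beta)Z^k.$$

Since $E^k-E^{k-1}=-B^k$ and $Z^k-Z^{k-1}=B^k-\beta Z^k$, we have

$$R^k-R^{k-1}=-\beta U^k,\quad\text{equivalently}\quad(1+\beta)R^k=R^{k-1}+\beta(2E^k-E^{k-1}). \tag{5}$$

Thus Algorithm 1 is the primal-dual method of Chambolle and Pock [17], with dual variable $-R^k$ and dual step $\beta$, in different variables. The optimality condition for the shrinkage gives

$$G^k:=R^{k-1}-D^k/\alpha\in\partial g(X^k). \tag{6}$$

### 3.2 The Alternating Direction Method as a Special Case

Let $\tau=1/\lambda$ and fix $\mu>1/\gamma$. NCADMM keeps a multiplier $Y^k$ supported on $\Omega$. Eliminating $Y^{k-1}$ between equations (7) and (8) of [5] puts it in the form

$$X^{k+1}=S_{1/\mu,\gamma}\Big(X^k+E^k+\big(\tfrac1\mu-\tfrac1\tau\big)Y^k\Big),\qquad Y^{k+1}=\frac{\tau}{\tau+\mu}(Y^k+\mu E^{k+1}).$$

This is (4) with

$$\alpha=\tau/\mu,\qquad\beta=\mu/\tau,\qquad Z^k=Y^k/\tau-E^k.$$

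The zero start $X^0=Y^0=0$ corresponds to $Z^0=-P_\Omega M$. If $\mu>\tau$ then $\beta>1$; identities (5) and (6) still hold, and we treat this easier case in Corollary 1.

## 4 Convergence Analysis

**Definition 2 (Admissible parameters).** *A pair $(\alpha,\beta)$ with $0<\beta\le1$ is admissible if it satisfies (1).*

Set

$$a=\frac14\Big(\frac1\alpha-\frac\rho\beta\Big),\qquad b=\frac1{4\beta}\Big(\frac2\alpha-\rho-\frac{3\beta}{2+\beta}\Big),\qquad c=\frac{2-\beta}{2\beta},\qquad h=\frac3{4(2+\beta)}.$$

Admissibility means $a\ge0$ and $b>0$. Note that $h\ge\frac14$ and $c/(2\alpha)=b+h-a$.

With long steps, $J(X^k)$ need not decrease. We use instead

$$V_k=J(X^k)+(a+b+h)\|D^k\|^2-\tfrac14\|B^k\|^2+\tfrac{\beta(1-\beta)}4\|Z^{k-1}\|^2.$$

Adding two instances of (2) shows that

$$s_k:=\langle G^{k+1}-G^k,D^{k+1}\rangle+\rho\|D^{k+1}\|^2\ge0.$$

The proof adds $s_k$, with the large weight $c$, to the usual descent estimate. Such combinations are the Jury–Lee multipliers of control theory [18]; see [19] for the use of multipliers in optimization.

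**Theorem 1.** *If $(\alpha,\beta)$ is admissible, then for all $k\ge1$,*

$$V_k\ge J(X^k)+b\|D^k\|^2+\tfrac{\beta(1-\beta)}4\|Z^{k-1}\|^2, \tag{7}$$

$$V_{k+1}\le V_k-a\|D^{k+1}+D^k\|^2-b\|D^{k+1}-D^k\|^2-cs_k. \tag{8}$$

*Proof.* Inequality (7) follows from $h\ge\frac14$ and $\|B^k\|\le\|D^k\|$.

For (8), drop the index $k$ and let a prime denote the index $k+1$. The squared loss changes by $-\langle E,B'\rangle+\frac12\|B'\|^2$. By (2), the penalty changes by at most $\langle G',D'\rangle+\frac\rho2\|D'\|^2$. Substituting (6) and (4) gives

$$J(X')-J(X)\le(1-\beta)\langle Z,B'\rangle+\tfrac12\|B'\|^2-\Big(\frac1\alpha-\frac\rho2\Big)\|D'\|^2. \tag{9}$$

By (5) and (6),

$$s_k=-\beta\langle U,B'\rangle-\frac1\alpha\langle D'-D,D'\rangle+\rho\|D'\|^2. \tag{10}$$

Hence $J(X')-J(X)+cs_k\le T_1+T_2$, where

$$\begin{aligned}T_1&=-4a\|D'\|^2-2(b+h-a)\langle D'-D,D'\rangle,\\ T_2&=\tfrac{\beta(1-\beta)}2\langle Z,B'\rangle+\tfrac12\|B'\|^2-\tfrac{2-\beta}2\langle B,B'\rangle.\end{aligned}$$

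Expanding the squares shows that

$$T_1=-a\|D'+D\|^2-(b+h)\|D'-D\|^2-(a+b+h)(\|D'\|^2-\|D\|^2).$$

For the second term we have the identity

$$\begin{aligned}T_2={}&h\|B'-B\|^2+\tfrac14(\|B'\|^2-\|B\|^2)-\tfrac{\beta(1-\beta)}4(\|Z\|^2-\|Z^{k-1}\|^2)\\&-\frac{1-\beta}{4(2+\beta)}\big\|B'+(1+\beta)B-\beta(2+\beta)Z\big\|^2.\end{aligned}$$

To check it, substitute $Z^{k-1}=(1+\beta)Z-B$ on the right. The coefficients of $\|B\|^2$, $\langle B,Z\rangle$ and $\|Z\|^2$ vanish. Those of $\langle Z,B'\rangle$, $\|B'\|^2$ and $\langle B,B'\rangle$ are $\beta(1-\beta)/2$, $1/2$ and $-(2-\beta)/2$.

Now add the two identities, discard the last square, and use $\|B'-B\|\le\|D'-D\|$. This gives (8). □

The next theorem extends [5, Theorem 4] to the whole admissible region.

**Theorem 2.** *Let $(\alpha,\beta)$ be admissible. For every $M$, $\Omega$, $X^0$ and $Z^0$, Algorithm 1 has the following properties.*

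1. *The values $J(X^k)$ converge, $X^{k+1}-X^k\to0$, and $\operatorname{dist}(0,\partial J(X^k))\to0$. Every limit point of $(X^k)$ is critical.*
2. *If $\alpha\rho<\beta$ and $(X^k)$ has a limit point, then $\sum_k\|X^{k+1}-X^k\|<\infty$, so the whole sequence converges.*

*Proof.* By Theorem 1, $V_k$ converges, $D^k$ is bounded, $D^{k+1}-D^k\to0$ and $s_k\to0$. The matrices $G^k$ are bounded as well. For fixed $N$ and $k\to\infty$, it follows that

$$o(1)=\sum_{j=k}^{k+N-1}s_j=\langle G^{k+N}-G^k,D^k\rangle+N\rho\|D^k\|^2+o(1).$$

Therefore $\limsup_k\|D^k\|\le2\lambda\sqrt m/(N\rho)$. Since $N$ is arbitrary, $D^k\to0$. The last line of (4) then gives $Z^k\to0$, so $V_k-J(X^k)\to0$. Moreover,

$$\partial J(X^k)\ni G^k-E^k=B^k+(1-\beta)Z^{k-1}-D^k/\alpha\to0. \tag{11}$$

The graph of $\partial J$ is closed, which proves part 1.

For part 2 we use the standard Łojasiewicz argument, as in [6]. Now $a>0$, so

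$$V_k-V_{k+1}\ge2\min(a,b)\big(\|D^k\|^2+\|D^{k+1}\|^2\big). \tag{12}$$

By (4) and convexity of the squared norm, $(1+\beta)\|Z^k\|^2\le\|Z^{k-1}\|^2+\|D^k\|^2/\beta$. Let $X^*$ be a limit point, and put

$$v_k=V_k+\epsilon\|Z^{k-1}\|^2-J(X^*),\qquad w_k=\|D^k\|+\|Z^{k-1}\|.$$

For small $\epsilon>0$ there is $c_1>0$ with $v_k-v_{k+1}\ge c_1w_k^2$. By part 1, $v_k\downarrow0$.

Suppose that $k$ is large and $X^k$ lies in a fixed ball around $X^*$ on which (3) holds. Then (3), (11) and $\theta\ge\frac12$ give $v_k^\theta\le C_1w_k$. By concavity of $v\mapsto v^{1-\theta}$,

$$w_k\le C_2\big(v_k^{1-\theta}-v_{k+1}^{1-\theta}\big).$$

This also holds when $v_k=0$, because then $w_k=0$.

Start from a large index $k_0$ at which $X^{k_0}$ is close to $X^*$. While the sequence stays in the ball, it travels at most $C_2v_{k_0}^{1-\theta}$. This quantity and all later individual steps are arbitrarily small, so the sequence never leaves the ball. Summing over $k\ge k_0$ proves part 2. □

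The two bounds on $\alpha$ in (1) meet at $\beta=2\sqrt{\rho/(3+\rho)}$. With this choice, every $\alpha<2/\sqrt{\rho(3+\rho)}$ is admissible. Formally setting $\rho=0$ and letting $\beta\to0$ turns the second bound into $\alpha\beta<4/3$, the constant known for convex primal-dual methods [20].

The proofs above also apply to any loss $\frac12\|\mathcal AX-y\|^2$ with $\mathcal A$ linear and of norm at most 1. One takes $E^k=y-\mathcal AX^k$ and $B^k=\mathcal AD^k$, and shrinks $X^k+\alpha\mathcal A^*R^k$. The penalty may be any nonnegative, Lipschitz, $\rho$-weakly convex function, semi-algebraic for part 2.

We next show that the long steps bring faster progress. We measure criticality through the Moreau envelope, as is customary for weakly convex problems [21]:

$$\Gamma(X)=J(X)-\min_H\big\{J(X+H)+\rho\|H\|^2\big\}.$$

The inner problem is strongly convex. Thus $0\le\Gamma(X)\le J(X)$, and $\Gamma(X)=0$ exactly at critical points.

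**Theorem 3.** *Let $\gamma\ge8\lambda$. NCADMM with $\mu=\sqrt{2/(\lambda\gamma)}$ and the zero start satisfies*

$$\sum_{k\ge0}\Gamma(X^k)\le12\sqrt{\gamma/\lambda}\;J(0).$$

*In particular, $\min_{k<K}\Gamma(X^k)\le12\sqrt{\gamma/\lambda}\,J(0)/K$.*

*Proof.* Here $\beta=1/\alpha=\sqrt{2\rho}\le\frac12$. Hence $a=\beta/8$, $a+b+h=\frac12$ and $b\ge\frac1{16}\ge a$. Write $J_0=J(0)$. Since $X^1=S(P_\Omega M)$ and $\alpha\ge1$,

$$J(X^1)\le\tfrac12\|X^1-P_\Omega M\|^2+\alpha g(X^1)\le J_0,\qquad\|D^1\|^2\le\|Z^0\|^2=2J_0.$$

Thus $V_1\le\frac{17}8J_0$, and summing (12) gives

$$\beta\sum_{k\ge2}\|D^k\|^2\le\tfrac{17}4J_0. \tag{13}$$

To bound $U^k$, we adapt the monotonicity argument of He and Yuan [22]. Put $N^k=D^k-U^k$ and use primes as before. By (5), $P_\Omega(N'-N+D')=R-R'=\beta U'$. Since $s_k\ge0$, equation (10) yields

$$\begin{aligned}\tfrac\beta2\|D'\|^2\ge\langle D'-N,D'\rangle&=\langle N'-N,N'\rangle+\langle N'-N+D',U'\rangle\\&\ge\tfrac12(\|N'\|^2-\|N\|^2)+\beta\|U'\|^2.\end{aligned}$$

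The matrix $N^1$ equals $X^1$ off $\Omega$ and $\frac{1-\beta}{1+\beta}E^1$ on $\Omega$. Hence $\|N^1\|^2\le\|X^1-P_\Omega M\|^2\le2J_0$. Summing and using (13), we obtain

$$\beta\sum_{k\ge2}\|U^k\|^2\le\tfrac{25}8J_0. \tag{14}$$

By (5) and (6), $G^k-E^k=(1+\beta)U^k-B^k-\beta D^k$. So (2) gives

$$\begin{aligned}J(X^k+H)+\rho\|H\|^2-J(X^k)\ge{}&\langle(1+\beta)U^k-B^k,P_\Omega H\rangle+\tfrac12\|P_\Omega H\|^2\\&-\beta\langle D^k,H\rangle+\tfrac\rho2\|H\|^2.\end{aligned}$$

Minimizing the two lines on the right separately, we find

$$\Gamma(X^k)\le\tfrac12\|(1+\beta)U^k-B^k\|^2+\|D^k\|^2\le\tfrac94\|U^k\|^2+2\|D^k\|^2.$$

Finally, $\Gamma(X^0)+\Gamma(X^1)\le2J_0\le J_0/\beta$. By (13) and (14), the full sum is at most $(\frac{225}{32}+\frac{17}2+1)J_0/\sqrt{2\rho}\le12J_0/\sqrt\rho$. □

A square-root dependence on the weak convexity is known for two-loop accelerated proximal point methods [23]. Theorem 3 obtains it from NCADMM itself, with one fixed parameter.

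## 5 Sharpness

### 5.1 Synthetic Data

We construct instances on which the iteration becomes scalar. Let $F=\mathbf1\mathbf1^\top/n$.

**Lemma 1.** *Let $\omega\in(0,1]$ be rational and $0<\varepsilon<1$. There is a square pattern $\Omega$, with $\omega n$ entries in every row and column, such that $A=\omega^{-1}P_\Omega F$ satisfies $\|A-F\|_2\le\varepsilon$. For $M=tF$ we have*

$$P_\Omega(M-xF)=\omega(t-x)A,\qquad j(x):=J(xF)=\tfrac\omega2(x-t)^2+\lambda p(|x|),$$

*and $S(xF+\alpha rA)=S(x+\alpha r)F$ whenever $\varepsilon|r|\le\lambda$.*

*Proof.* Write $\omega=d/q$. Index the rows and columns by $\mathbb Z_q\times\mathbb Z_q^N$, and observe the entry $((u,\xi),(v,\eta))$ if $u+v+\langle\xi,\eta\rangle\in\{0,\dots,d-1\}$ modulo $q$. This pattern has the required row and column sums.

By Fourier expansion on $\mathbb Z_q$, its incidence matrix is $\omega\mathbf1\mathbf1^\top+\sum_{l=1}^{q-1}c_lK_l$, with coefficients independent of $N$. Here $K_l$ is the Kronecker product of a rank-one matrix of norm $q$ and $N$ copies of $[e^{2\pi i\,lxy/q}]_{x,y\in\mathbb Z_q}$. The latter matrix has Frobenius norm $q$ and rank at least two, so its spectral norm is below $q$. Since $n=q^{N+1}$, we get $\|A-F\|_2\to0$ as $N\to\infty$.

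The two displayed formulas follow from $P_\Omega F=\omega A$ and $\|P_\Omega F\|^2=\omega$. For the last claim, write $xF+\alpha rA=(x+\alpha r)F+\alpha r(A-F)$. The second summand has row and column spaces orthogonal to $\mathbf1$, and its singular values are at most $\alpha\lambda$. The shrinkage removes it. □

Start from $X^0=x_0F$ and $R^0=r_0A$. As long as $\varepsilon|r_k|\le\lambda$, equation (5) shows that $X^k=x_kF$ and $R^k=r_kA$, where

$$x_{k+1}=S(x_k+\alpha r_k),\qquad(1+\beta)r_{k+1}=r_k+\beta\omega(t-2x_{k+1}+x_k). \tag{15}$$

If $\beta<1$, every $r_0$ is obtained from some $Z^0$.

### 5.2 Failure Outside the Admissible Region

**Theorem 4.** *Let $0<\beta\le1$ and suppose that (1) fails. Then on some instance Algorithm 1 produces a bounded sequence with a non-critical limit point. If $\alpha\rho>\beta$, one can take $X^0=0$ and either $Z^0=0$ or $Z^0=-P_\Omega M$.*

*Proof.* **Case $\alpha\rho>\beta$.** Here $\beta<1$. Choose a rational $\omega\in(\rho,1)$ so close to $\rho$ that

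$$\alpha\omega<1,\qquad1-\alpha\beta\omega>(1+\beta)(1-\alpha\rho). \tag{16}$$

This is possible because, at $\omega=\rho$, the second inequality reads $\alpha\rho>\beta$.

Put $t=\gamma/2+\lambda/(2\omega)$. Then $(x^*,r^*)=(\gamma/2,\lambda/2)$ is a fixed point of (15). Since $\omega>\rho$, the function $j$ is strongly convex and $x^*$ is its only critical point. Consequently $xF$ is not critical for $J$ when $x\ne x^*$.

If $S$ is replaced by an affine map of slope $1/(1-\alpha\kappa)$, with $\kappa\in\{0,\rho\}$, then (15) has characteristic polynomial

$$\chi_\kappa(z)=\big((1-\alpha\kappa)z-1\big)\big((1+\beta)z-1\big)+\alpha\beta\omega(2z-1).$$

Its leading coefficient is positive, and

$$\chi_\kappa(1)=\alpha\beta(\omega-\kappa)>0,\qquad\chi_\kappa(-1)=(2-\alpha\kappa)(2+\beta)-3\alpha\beta\omega>0.$$

So both roots lie inside the unit circle if their product is below 1, and both lie outside if it is above 1. The product is

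$$\frac{1-\alpha\beta\omega}{(1+\beta)(1-\alpha\kappa)}.$$

For $\kappa=0$ the roots lie inside. Since $|S(y)-y|\le\alpha\lambda$, system (15) is a stable linear system with bounded input, and every orbit is bounded. For $\kappa=\rho$ the roots lie outside, by (16). Near $(x^*,r^*)$ the system is affine with these eigenvalues, so an orbit can converge to this point only by reaching it exactly.

The fixed point has no other preimage. Indeed, $S$ takes the value $x^*$ only once, so a preimage $(x,r)$ satisfies

$$(x-x^*)+\alpha(r-r^*)=0,\qquad\beta\omega(x-x^*)+(r-r^*)=0,$$

and $\alpha\beta\omega\ne1$. Hence no orbit with $x_0=0$ converges to $(x^*,r^*)$. By (15), $x_k\to x^*$ would imply $r_k\to r^*$. Thus $(x_k)$ has a limit point other than $x^*$.

The two stated choices of $Z^0$ give $r_0=\omega t$ and $r_0=\beta\omega t$. In either case, apply Lemma 1 with $\varepsilon\sup_k|r_k|\le\lambda$.

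**Case $\nu:=2/\alpha-3\beta/(2+\beta)\le\rho$.** Take a fully observed $1\times1$ matrix, so that $\omega=1$. There are nonzero $x_0>x_1$ with

$$g'(x_1)-g'(x_0)=\nu(x_0-x_1).$$

If $\nu>0$, take $x_1=\gamma/2$ and $x_0=\gamma/2+\lambda/(2\nu)\ge\gamma$. If $\nu\le0$, take $x_0=-x_1=\lambda/(\rho-\nu)\le\gamma$. Define

$$r_0=g'(x_1)+(x_1-x_0)/\alpha,\qquad r_1=g'(x_0)+(x_0-x_1)/\alpha.$$

Then $S(x_0+\alpha r_0)=x_1$, $S(x_1+\alpha r_1)=x_0$, and

$$(2+\beta)(r_0-r_1)=-3\beta(x_0-x_1).$$

A cycle of period two requires two instances of the second equation of (15). The last display is their difference, and we choose $t$ to satisfy their sum. If $\beta=1$, these equations give $r_0=t-x_0$, as (4) requires.

The algorithm therefore alternates between $x_0$ and $x_1$. Here $J$ is strongly convex, so at most one of the two is critical. □

**Corollary 1.** *Fix $\mu>1/\gamma$. The limit points of NCADMM are critical for all instances and starting points if and only if $\mu\ge1/\sqrt{\lambda\gamma}$. Below this threshold, failure occurs from the zero start.*

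*Proof.* We have $\beta=1/\alpha=\lambda\mu$, so the threshold condition is $\rho\le\beta^2$. For $\beta\le1$ this is the first condition in (1). It implies the second, because $\beta+3/(2+\beta)<2$ when $\beta<1$, and $1+\rho<2$ when $\beta=1$. Theorems 2 and 4 settle this range.

The range $\beta>1$ is known [11], and also follows from (9). Since $(1+\beta)^2\|Z^{k+1}\|^2=\|Z^k+B^{k+1}\|^2$, the nonnegative quantity

$$J(X^k)+\tfrac12(\beta-1)(1+\beta)^2\|Z^k\|^2$$

decreases by at least $\frac12(\beta-\rho)\|D^{k+1}\|^2$ at each step. Thus $D^k\to0$ and $Z^k\to0$, and (11) applies. □

The adaptive rule of [5] increases $\mu$ only finitely many times. Hence its limit points are critical whenever the initial $\mu$ meets the threshold.

### 5.3 Comparison with NCSI

The bound of Theorem 3 is not available without memory.

**Proposition 1.** *Let $\gamma\ge8\lambda$. There is an instance on which NCSI, started at zero with any $0<\alpha<2$, satisfies*

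$$\sum_{k\ge0}\Gamma(X^k)\ge\frac3{1024}\,\frac\gamma\lambda\,J(0)>0.$$

*Proof.* In Lemma 1 take a rational $\omega\in[\rho,2\rho]$, $t=2\lambda/\omega$ and $\varepsilon=\frac12$. Then $J(0)\le2\lambda\gamma$, and $j'(x)=(\omega-\rho)x-\lambda\le-\lambda/2$ on $(0,\gamma/2]$. For $0\le x\le\gamma/4$, the choice $H=\gamma F/4$ gives

$$\Gamma(xF)\ge\lambda\gamma/16\ge J(0)/32.$$

While $0\le x_k\le\gamma/4$, we have $r_k=2\lambda-\omega x_k\in[\lambda,2\lambda]$, and

$$0\le x_{k+1}\le\frac{(1-\alpha\omega)x_k+\alpha\lambda}{1-\alpha\rho}\le x_k+\frac{8\lambda}3.$$

So at least $3\gamma/(32\lambda)$ iterates lie in this interval. □

### 5.4 Longer Memory

Consider any iteration $X^{k+1}=S(X^k+\alpha R^k)$ with a linear rule

$$\sum_{i=0}^Nu_iR^{k-i}=\sum_{i=0}^Nv_iE^{k-i},\qquad u_0=1,\quad\sum_iu_i=\sum_iv_i.$$

The real coefficients may depend on $\alpha$, $\lambda$ and $\gamma$, but not on the instance. Each critical point $X^*$ gives an equilibrium with $R=P_\Omega(M-X^*)$. Call the rule *stable* if, on every instance, each strict local minimizer is a Lyapunov stable equilibrium.

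Admissible pairs give stable rules. Indeed, if $X^k$ lies in a small fixed ball around a strict local minimizer and $V_k$ is close to the minimum value, then (7) makes $X^k-X^*$, $D^k$ and $(1-\beta)Z^k$ small. By continuity $X^{k+1}$ stays in the ball, and (8) continues the induction.

The next proof uses the gain-margin argument of Tannenbaum [24], which Ugrinovskii *et al.* [25] applied to gradient methods.

**Theorem 5.** *Every stable linear rule has $\alpha\le2/(\rho+\sqrt\rho)$. This is at most $\sqrt3$ times the supremum of the admissible steps.*

*Proof.* Take a rational $\omega\in(\rho,1]$. Apply Lemma 1 with $\omega(1-\varepsilon)>\rho$ and $t=\gamma/2+\lambda/(2\omega)$.

We first check that $X^*=\gamma F/2$ is a strict local minimizer. Split $H=H_T+H_\perp$, where $H_\perp=(I-F)H(I-F)$ and $H_T=\xi\mathbf1^\top+\mathbf1\eta^\top$ with $\eta\perp\mathbf1$. Near $X^*$ we have $g=\lambda\|\cdot\|_*-\frac\rho2\|\cdot\|^2$. Also,

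$$\|X^*+H\|_*\ge\|X^*\|_*+\langle F,H\rangle+\|H_\perp\|_*,\qquad P_\Omega(M-X^*)+\rho X^*=\lambda F+\tfrac\lambda2(A-F).$$

Therefore

$$J(X^*+H)-J(X^*)\ge\tfrac12\|P_\Omega H\|^2-\tfrac\rho2\|H\|^2+\tfrac\lambda2\|H_\perp\|_*.$$

Now $\|P_\Omega H_T\|^2=\omega n(\|\xi\|^2+\|\eta\|^2+2\xi^\top A\eta)\ge\omega(1-\varepsilon)\|H_T\|^2$. The quadratic terms involving $H_\perp$ are $O(\|H\|\|H_\perp\|)$. So the right side is positive for small $H\ne0$.

Put $q=1-\alpha\rho$, $u(w)=\sum_iu_iw^i$ and $v(w)=\sum_iv_iw^i$. Near this equilibrium the scalar iteration is affine. A root $w$ of

$$Q_\omega(w)=u(w)(q-w)+\alpha\omega\,w\,v(w)$$

gives solutions $x_k-\gamma/2=\delta\operatorname{Re}(w^{-k})$ with $\delta$ arbitrarily small. Since $Q_\omega(0)=q\ne0$, stability excludes all roots in the open unit disc. By Hurwitz's theorem, the same is true for every real $\omega\in[\rho,1]$. In particular $v(q)\ne0$.

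It follows that

$$\varphi(w)=\frac{u(w)(w-q)}{\alpha\,w\,v(w)}$$

maps the disc into the complement of $[\rho,1]$ in the Riemann sphere, with $\varphi(0)=\infty$ and $\varphi(q)=0$. The map

$$\psi(\zeta)=\frac{1+\rho}2-\frac{1-\rho}4\Big(\zeta+\frac1\zeta\Big)$$

takes the disc conformally onto this complement. It sends $0$ to $\infty$ and $(1-\sqrt\rho)/(1+\sqrt\rho)$ to $0$. The Schwarz lemma for $\psi^{-1}\circ\varphi$ gives

$$\frac{1-\sqrt\rho}{1+\sqrt\rho}\le1-\alpha\rho,$$

which is the claimed bound. Its ratio to $2/\sqrt{\rho(3+\rho)}$ is $\sqrt{3+\rho}/(1+\sqrt\rho)\le\sqrt3$. □

## 6 Conclusion

We have found the exact parameter region in which the convergence theorem of Liu *et al.* holds, for a family containing both of their algorithms. One sparse memory matrix raises the step from a constant to order $\sqrt{\gamma/\lambda}$, with no assumption on the data or the sampling pattern, and this order is optimal among stable linear rules.

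As in [5], we do not assert that a limit point exists, since $J$ is not coercive when entries are missing. Theorem 2(1) and Theorem 3 hold without one. The best constant for general linear rules remains open within the factor $\sqrt3$.
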